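# A First-order Isotropic–Nematic Transition for Stiff Length-interacting Polygons on the Cubic Lattice

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study a gas of disjoint self-avoiding polygons on $\mathbb Z^3$ with weight $\varepsilon$ per corner and $e^{\delta}$ per edge. Open chains may be added, with weight at most $\varepsilon^3$ per end. The model is a three-dimensional lattice analogue of the length-interacting polygonal Markov field, and a version of Flory's model of semiflexible polymers in which rings are allowed. For every sufficiently small $\varepsilon$ we prove that it has a first-order phase transition at a point $\delta_c$ of order $\varepsilon^2$, where the density jumps from $O(\varepsilon\log^2(1/\varepsilon))$ to at least $3/4$. At $\delta_c$ a dilute isotropic Gibbs measure coexists with three dense nematic ones, and nematic Gibbs measures exist for all larger $\delta$. The only interaction between chains is excluded volume.

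Key words: chessboard estimate, first-order phase transition, Flory model, hard core contour gas, nematic order, polygonal Markov field, semiflexible polymer

## 1. Introduction

The length-interacting polygonal Markov fields derived from the construction of Arak & Surgailis (1989) can be viewed as gases of self-avoiding polygons that are forbidden to meet. Van Lieshout & Schreiber (2007) turned this description into perfect samplers for fields in which length is strongly penalized. The same regime is the subject of Nicholls (2001) and Schreiber (2005, 2006). Here we ask what happens at the other end of the scale, where the penalty is replaced by a slight reward and the exclusion rule alone must decide how the polygons are arranged. We study this question on a lattice and in three dimensions.

In this form it is an old question of polymer physics. Flory (1956) predicted that stiff chains, merely because they cannot overlap, pass discontinuously from a disordered state to a dense state of parallel strands. His mean-field count is not reliable. Nagle (1974) showed that it gives the wrong order of transition for an exactly solvable planar model with rings, and Gujrati & Goldstein (1981) refuted its prediction for the entropy. For the fully packed planar model, Jacobsen & Kondev (2004) find a continuous transition by field-theoretic methods. Simulations of semiflexible chains with vacancies and rings by Menon & Pandit (1999) show a continuous transition on the square lattice and a first-order one on the cubic lattice.

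We prove the three-dimensional prediction for sufficiently stiff chains, in the version of the model where rings are allowed and chain ends are absent or rare. Theorem 1 below gives a jump in the density, locates it up to a constant factor, and shows that one isotropic and three nematic Gibbs measures coexist there.

Rigorous work on orientational order has concentrated on rigid molecules. It covers attracting dimers (Heilmann & Lieb, 1979), hard rods in the plane (Ioffe *et al.*, 2006; Disertori & Giuliani, 2013; He, 2026) and hard plates in space (Disertori *et al.*, 2020). We know of no earlier proof of a first-order orientational transition for semiflexible chains that interact by excluded volume only. Our main tool is the chessboard estimate of Fröhlich *et al.* (1978), whose use for first-order transitions goes back to Kotecký & Shlosman (1982). From Hadas & Peled (2022) we take the ideas of applying it to mesoscopic boxes crossed by long segments and of carrying it to infinite volume.

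The mechanism is a competition between two numbers. When all three lattice directions are in free use, corners supply a pressure of at least about $12\varepsilon^2$. When the segments in one direction are kept short, we show that corners can supply at most about $9.5\varepsilon^2$. A long straight segment cuts short the perpendicular segments around it, and its surroundings can make up the loss only by being densely occupied. Intermediate densities are therefore excluded. The argument needs no expansion around either phase.

The plan is as follows. Section 2 defines the model, states the theorem and recalls the chessboard estimate. The two pressure bounds are derived in section 3. Section 4 turns them into geometric information and proves the theorem. Section 5 discusses what remains open.

## 2. Lattice polygonal fields and reflection positivity

### 2.1. Length-interacting polygons on the cubic lattice

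A set $\gamma$ of edges of $\mathbb Z^3$, or of the torus $\mathbb T_N=(\mathbb Z/N\mathbb Z)^3$, is *admissible* if no vertex meets more than two of its edges. A vertex is then of one of the following kinds:

- *vacant*, if it meets no edge of $\gamma$;
- an *end*, if it meets one edge;
- *$i$-straight*, if it meets two edges in direction $i\in\{1,2,3\}$;
- a *corner*, if it meets two perpendicular edges.

Corners and ends are called *nodes*. Let $n_i(v)$ be half the number of edges of $\gamma$ at $v$ in direction $i$, and put $n=n_1+n_2+n_3\le 1$. For $\varepsilon>0$, $\zeta\ge0$ and real $\delta_1,\delta_2,\delta_3$, give the vertex $v$ the weight

$$
w_v(\gamma)=\varepsilon^{\mathbf 1\{v\text{ is a corner}\}}\,\zeta^{\mathbf 1\{v\text{ is an end}\}}\exp\Big(\sum_{i=1}^3\delta_i n_i(v)\Big),\tag{1}
$$

with $0^0=1$. For even $N$, let $Z_N$ be the sum of $\prod_v w_v(\gamma)$ over the admissible configurations on $\mathbb T_N$, and let $\mathbb P_N$ be the corresponding probability measure. The *pressure*, which exists by lemma 1, is

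$$
p(\varepsilon,\zeta;\delta_1,\delta_2,\delta_3)=\lim_{N\to\infty}N^{-3}\log Z_N .
$$

It is non-decreasing in every argument, and symmetric and convex in the $\delta_i$. We omit $\varepsilon,\zeta$ when they are fixed. The model of interest is the isotropic one, $\delta_1=\delta_2=\delta_3=\delta$. For it we write $p(\delta)$, with one-sided derivatives $p'_\pm(\delta)$. Unequal $\delta_i$ serve only in the proofs.

When $\zeta=0$, a configuration on the torus is a family of disjoint polygons, and in the isotropic model a polygon with $k$ corners and $l$ edges has weight $\varepsilon^ke^{\delta l}$. On a square lattice of mesh $\varepsilon$, with $\delta=-(2+\beta)\varepsilon$, the sum of such weights is a Riemann sum for the contour measure of Van Lieshout & Schreiber (2007, section 3), with the lines restricted to two directions.

A *Gibbs measure* is a law on admissible configurations of $\mathbb Z^3$ under which the conditional distribution of any finite set of edges, given the rest, is proportional to the product of the weights (1) that involve those edges. A weak limit of Gibbs measures with converging $\delta_i$ is a Gibbs measure for the limiting parameters. Subsequential weak limits of $\mathbb P_N$, called *torus limits*, are translation invariant Gibbs measures. For translation invariant $\nu$, put $\rho_i(\nu)=\mathbb E_\nu n_i(0)$ and $\rho=\rho_1+\rho_2+\rho_3$.

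**Theorem 1**

*There are constants $\varepsilon_0>0$ and $C<\infty$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $0\le\zeta\le\varepsilon^3$, and put $r=C\varepsilon\log^2(1/\varepsilon)$. Then there is $\delta_c\in[11\varepsilon^2,C\varepsilon^2]$ such that, in the isotropic model on $\mathbb Z^3$:*

*(i) $p'_-(\delta_c)\le r$ and $p'_+(\delta_c)\ge3/4$;*

*(ii) for every $\delta\le\delta_c$ there is a Gibbs measure, invariant under all lattice symmetries, with $\rho\le r$; at $\delta=\delta_c$ it can be chosen with $\rho_1=\rho_2=\rho_3\ge\varepsilon/C$;*

*(iii) for every $\delta\ge\delta_c$ and every direction $i$ there is a translation invariant Gibbs measure with $\rho_i\ge3/4$ and $\rho-\rho_i\le r$.*

In particular, since $r\to0$ with $\varepsilon$, four distinct Gibbs measures coexist at $\delta_c$.

### 2.2. Chessboard estimates

Consider a pair of opposite planes that bisect edges of the torus and divide it into two halves. The reflection in these planes fixes every bisected edge. Given the states of those edges, the two halves are independent and their laws are mirror images. Hence $\mathbb P_N$ is reflection positive for all such reflections.

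The chessboard estimate (Fröhlich *et al.*, 1978; see also Biskup, 2009) therefore applies, in the following form. Let $B$ be a box of vertices whose side lengths divide $N/2$. Tile the torus by the images $R_tB$ of $B$ under successive reflections in its faces. If the functions $f_t\ge0$ depend only on edges with an endpoint in $B$, then

$$
\mathbb E_N\prod_t f_t\circ R_t\le\prod_t\Big(\mathbb E_N\prod_s f_t\circ R_s\Big)^{|B|/N^3}.\tag{2}
$$

A *tilt* is a function of the state of a vertex of the form $g=x\mathbf 1\{\text{node}\}+\sum_i y_in_i$. We write $p[g]$ for the pressure with parameters $(\varepsilon e^x,\zeta e^x;\delta_1+y_1,\delta_2+y_2,\delta_3+y_3)$.

**Lemma 1**

*The pressure exists for all parameter values. If $\nu$ is a torus limit, $S\subset\mathbb Z^3$ is finite and $g_v$, $v\in S$, are tilts, then*

$$
\mathbb E_\nu\exp\sum_{v\in S}g_v(v)\le\exp\sum_{v\in S}\big(p[g_v]-p\big).\tag{3}
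$$

*In particular, for every tilt $g$,*

$$
\mathbb E_\nu\, g(0)\le p[g]-p,\tag{4}
$$

*and in the isotropic model $p'_-(\delta)\le\rho(\nu)\le p'_+(\delta)$.*

*Proof.* For a box in $\mathbb Z^3$, let $Z^{\rm f}$ be the sum of the product of its vertex weights over all admissible states of the edges that meet it. This quantity is at least 1 and is submultiplicative under splitting of boxes. So $N^{-3}\log Z_N^{\rm f}$ converges for cubes of side $N$. Clearly $Z_N\le Z_N^{\rm f}$.

Conversely, some state of the $6N^2$ edges leaving the cube contributes at least $2^{-6N^2}Z_N^{\rm f}$. Tiling $\mathbb T_{2N}$ by eight reflected cubes with this boundary state gives $Z_{2N}\ge(2^{-6N^2}Z^{\rm f}_N)^8$. Thus the pressure exists.

Tilts are invariant under the reflections. So (3) follows from (2), with $B$ a single vertex, on letting $N\to\infty$. Jensen's inequality gives (4), and the last claim is (4) with $g=\pm\lambda n$ and $\lambda\downarrow0$. ∎

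## 3. Bounds on the pressure

Both bounds use the transfer matrix $T$ in direction 1. Its rows and columns are indexed by $\sigma,\sigma'\in\{0,1\}^{N^2}$, the states of the edges that enter and leave a slice $\{x_1=\text{const}\}$. The entry $T(\sigma,\sigma')$ is the sum, over the edges inside the slice, of the product of the vertex weights in the slice. The matrix is symmetric, and $Z_N=\operatorname{tr}T^N$.

**Lemma 2**

*For small $\varepsilon$, all $\zeta\ge0$ and all $\delta\ge0$, we have $p(\delta)\ge\max(\delta,\,11.95\,\varepsilon^2)$.*

*Proof.* The configuration of all edges in direction 1 gives $p(\delta)\ge\delta$. For the other bound we may take $\delta=\zeta=0$. Let $f$ be the tensor product of $N^2$ copies of the unit vector $(\sqrt{1-s},\sqrt s)$. Since $N$ is even, $Z_N\ge\langle f,Tf\rangle^N$.

Now $\langle f,Tf\rangle$ is the partition function of a vertex model on a two-dimensional torus, again with reflection invariant weights. Repeating the step in directions 2 and 3 gives $Z_N\ge W^{N^3}$, where $W$ is the vertex weight contracted with $(\sqrt{1-s},\sqrt s)$ on all six edges. There are three straight states and twelve corners, so

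$$
W=(1-s)^3+(3+12\varepsilon)s(1-s)^2 .
$$

For $s=2\varepsilon$ this equals $1+12\varepsilon^2+O(\varepsilon^3)$. ∎

For the upper bound, call the ones in $\sigma$ *particles* and the zeros *holes*. Let $X_u$ be the operator that flips $\sigma_u$, and let $h_u$ be multiplication by $1-\sigma_u$. We write $P$ and $H$ for multiplication by the numbers of particles and of holes. The first step concerns a single row.

**Lemma 3**

*On $\ell^2(\{0,1\}^N)$, the operator $K=\sum_{u<v}X_uX_v\prod_{u<w<v}h_w$ satisfies $K\le(19H+P)/4$ in the sense of quadratic forms.*

*Proof.* The particles of $\sigma$ divide its holes into $P+1$ gaps, some of which may be empty. The entries of $K$ are 0 or 1, and $K(\sigma,\sigma')=1$ exactly when $\sigma'$ arises from $\sigma$ by one of three moves:

(a) a particle jumps to a hole in an adjacent gap;

(b) two particles are created in the same gap;

(c) two consecutive particles are removed.

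For each unordered pair with $K(\sigma,\sigma')=1$, use $2f(\sigma)f(\sigma')\le\alpha f(\sigma)^2+\alpha^{-1}f(\sigma')^2$. Take $\alpha=1$ for a jump, and $\alpha=4/(s-1)$ if $\sigma'$ arises by creation in a gap of size $s\ge2$.

We collect the coefficient of $f(\sigma)^2$. Jumps contribute at most $2H$. A gap of size $s\ge 2$ contributes $\binom s2\cdot4/(s-1)=2s$ through (b), which gives at most $2H$ in total. A removal merges three gaps of sizes $s_1,s_2,s_3$ into one of size $s_1+s_2+s_3+2$, and so contributes $(s_1+s_2+s_3+1)/4$. The total from (c) is at most $(3H+P)/4$. The three contributions add up to at most $(19H+P)/4$. ∎

Next we penalize the edges in both directions of the slice.

**Lemma 4**

*Let $\varepsilon\le1/2$, $\zeta\le\varepsilon^3$ and $m_2,m_3\ge\varepsilon^2$. Suppose that $y:=2\varepsilon/\sqrt{m_2m_3}\le1/2$. Then*

$$
p(\varepsilon,\zeta;9\varepsilon^2,-m_2,-m_3)\le\big(\tfrac{19}2+36y+9\varepsilon\big)\varepsilon^2 .
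$$

*Proof.* Put $\delta=9\varepsilon^2$ and $Y_u=\varepsilon X_u+\zeta h_u$. The edges inside a slice form disjoint loops and paths. Consider a path $\pi$ with endpoints $u\ne v$, with $k$ interior corners, and with $l_j$ edges in direction $j$. Associate with it the operator

$$
O_\pi=\varepsilon^ke^{-m_2l_2-m_3l_3}\,Y_uY_v\prod_{w\text{ interior to }\pi}h_w .
$$

The two terms of $Y_u$ describe a corner into direction 1 and an end. An end whose edge has direction 1 is regarded as a one-point path $\{u\}$, with operator $\zeta X_u$. Let $\mathcal K$ be the sum of all these operators, and let $\mathcal W$ be the total weight of single loops in the slice. Ignoring the exclusion rule for loops, we get

$$
T(\sigma,\sigma')\le e^{\mathcal W}e^{\delta(|\sigma|+|\sigma'|)/2}\sum_{\{\pi_1,\dots,\pi_j\}}(O_{\pi_1}\cdots O_{\pi_j})(\sigma,\sigma'),
$$

where the sum is over families of vertex-disjoint paths and $|\sigma|$ is the number of particles.

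We claim that, entry by entry,

$$
T\le e^{\mathcal W}\exp(\delta P+\mathcal K).\tag{5}
$$

Expand the exponential in its Dyson series in $\mathcal K$. All terms have non-negative entries. Keep only those in which disjoint paths $\pi_1,\dots,\pi_j$ act, at times $t_1,\dots,t_j\in[0,1]$ taken in any order. Their operators commute. If $\Delta_i$ is the change from $\sigma$ to $\sigma'$ in the number of particles on $\pi_i$, the family contributes

$$
(O_{\pi_1}\cdots O_{\pi_j})(\sigma,\sigma')\,e^{\delta(|\sigma|+|\sigma'|)/2}\prod_{i=1}^j\int_0^1e^{\delta\Delta_i(1/2-t)}\,\mathrm dt .
$$

Each integral is at least 1, which proves (5). It follows that

$$
p\le\limsup_{N\to\infty}N^{-2}\big(\mathcal W+\lambda_{\max}(\delta P+\mathcal K)\big).\tag{6}
$$

We estimate the parts of (6) in turn. We use freely that the norm of a matrix with non-negative entries does not decrease when the entries are increased.

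*Straight paths with a corner at both endpoints.* Cut each of the $2N$ rows of the slice at one edge. The paths that use a cut edge have total norm $O(N)$, because their weights decay exponentially with length. In each row the remaining ones sum to at most $\varepsilon^2K$ entrywise. By lemma 3, these terms together with $\delta P$ have largest eigenvalue at most that of

$$
9\varepsilon^2P+\tfrac12\varepsilon^2(19H+P)=\tfrac{19}2\varepsilon^2N^2 .
$$

*Terminal segments.* For a vertex $w$ and a unit vector $e$ in direction $j\in\{2,3\}$, put

$$
A_{w,e}=\sum_{s=1}^{N-1}e^{-m_js}\,Y_{w+se}\prod_{0<t<s}h_{w+te}.
$$

Then $A_{w,e}=\varepsilon(G+G^{\mathsf T})+\zeta J$. Here $J$ is diagonal with norm at most $1/m_j$, and $G$ removes the first particle on the ray, with weight $e^{-m_js}$ if that particle is at distance $s$. Each state has at most one image under $G$, and the preimages of a given state have distinct values of $s$. By Cauchy–Schwarz, $\|G\|^2\le\sum_{s\ge1}e^{-2m_js}\le1/(2m_j)$. Hence

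$$
\|A_{w,e}\|\le\varepsilon\sqrt{2/m_j}+\varepsilon^3/m_j\le2\varepsilon/\sqrt{m_j}\le2 .\tag{7}
$$

*Other paths without interior corners.* The one-point paths have total norm at most $\zeta N^2$. The straight paths with an end at one or both endpoints are dominated entrywise by $\zeta\sum_{w,e}A_{w,e}$, whose norm is at most $8\zeta N^2$. Together these give at most $9\varepsilon^3N^2$.

*Paths with $k\ge1$ interior corners.* Orient the path, and fix its interior corners and the directions of its two terminal segments. Sum over the two endpoints, and drop the factors $h_w$ that belong to the rest of the path. The result is dominated entrywise by a product of two operators of the form $A_{w,e}$.

There are $N^2$ choices for the first corner, two for the axis of the first segment, and two orientations for each of the $k+1$ segments. An inner segment in direction $j$ contributes $\sum_{s\ge1}e^{-m_js}\le1/m_j$, and a terminal one contributes $2\varepsilon/\sqrt{m_j}$ by (7). Every interior corner joins a segment in direction 2 to one in direction 3, so the powers of $m_2$ and $m_3$ multiply to $(m_2m_3)^{-k/2}$. The total norm is therefore at most

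$$
N^2\cdot2\cdot2^{k+1}\cdot4\varepsilon^2\cdot\varepsilon^k(m_2m_3)^{-k/2}=16\varepsilon^2y^kN^2 .
$$

The sum over $k\ge1$ is at most $32y\varepsilon^2N^2$.

*Loops.* Straight loops around the torus have total weight $o(1)$. Any other loop has an even number $k\ge4$ of corners. Start at a corner and follow its segment in direction 2. Once the first $k-2$ segments are chosen, there are at most four ways to close the loop. Hence $\mathcal W\le o(1)+4\varepsilon^2N^2\sum_{k\ge4}y^{k-2}\le o(1)+4y\varepsilon^2N^2$.

Substituting these estimates into (6) proves the lemma. ∎

One of the two penalties is nearly free of cost, because two perpendicular segments cannot both cross a planar square. A *row* of a box is its intersection with a lattice line. A row in direction $i$, or *$i$-row*, is *full* if all its vertices are $i$-straight.

**Lemma 5**

*Suppose that $\delta_i=\delta_j=\delta\ge0$ for some $i\ne j$. Let $m\ge0$, let $L\ge2$ be an integer, and put $x=(\delta+m)L$. Replacing $\delta_j$ by $-m$ and $(\varepsilon,\zeta)$ by $(\varepsilon e^x,\zeta e^x)$ lowers the pressure by at most $L^{-2}\log2$.*

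*Proof.* Let $N$ be a multiple of $2L$, and let $B$ be an $L\times L$ square spanned by the directions $i$ and $j$. It cannot contain both a full $i$-row and a full $j$-row. By symmetry, it has no full $j$-row with probability at least $1/2$. By (2), the probability that no tile has a full $j$-row is at least $2^{-N^3/L^2}$.

On this event every maximal segment in direction $j$ has fewer than $2L$ edges and terminates in two nodes. A node terminates at most one such segment. So the number of edges in direction $j$ is at most $L$ times the number of nodes, and the change of parameters does not decrease the weight of the configuration. ∎

**Proposition 1**

*There are constants $M\ge1$ and $C_0$ such that, for all small $\varepsilon$ and all $\zeta\le\varepsilon^3$,*

$$
p(9\varepsilon^2,-M\varepsilon,9\varepsilon^2)\le9.52\,\varepsilon^2,\tag{8}
$$

$$
p(\delta)\le\delta+C_0\varepsilon^2\qquad(\delta\ge0).\tag{9}
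$$

*Proof.* The condition $\zeta\le\varepsilon^3$ is preserved when both weights are multiplied by $e^x\ge1$. Fix a large constant $R$, and then $M$ much larger than $R^2$. Apply lemma 5 with $(i,j)=(1,3)$, $L=\lceil R/\varepsilon\rceil$ and $m=\varepsilon/R^2$, so that $x\to1/R$ as $\varepsilon\to0$. Then apply lemma 4 with corner weight $\varepsilon e^x$, using monotonicity in $\delta_1$. Uniformly in $\zeta$,

$$
\limsup_{\varepsilon\to0}\varepsilon^{-2}p(9\varepsilon^2,-M\varepsilon,9\varepsilon^2)\le e^{2/R}\Big(\frac{19}2+\frac{72e^{1/R}R}{\sqrt M}\Big)+\frac{\log2}{R^2}.
$$

For suitable $R$ and $M$ this is less than $9.52$, which proves (8).

Next apply lemma 5 at $\delta=0$, with $j=2$, $L=\lfloor1/(3M\varepsilon)\rfloor$ and $m=1/L$. Then $x=1$ and $m\ge Me\varepsilon$. By monotonicity and (8) at corner weight $e\varepsilon$, we get $p(0)\le9.52e^2\varepsilon^2+L^{-2}\log2\le C_0\varepsilon^2$. Finally, $p(\delta)\le p(0)+\delta$ because $n\le1$. ∎

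## 4. Long segments and nematic order

From now on $\varepsilon$ is small and $\zeta\le\varepsilon^3$. In sections 4.1 and 4.2 we fix $\delta\ge9\varepsilon^2$ and a torus limit $\nu$ of the isotropic model. No constant depends on $\delta$, $\zeta$ or $\nu$. Put

$$
C_1=e^2C_0+1,\qquad \ell=\Big\lfloor\frac1{100MC_1\varepsilon}\Big\rfloor,\qquad \Lambda=2\ell\,\lceil\log^2(1/\varepsilon)\rceil,\qquad\theta=C_1\varepsilon^2\Lambda .
$$

Thus $\theta$ is of order $\varepsilon\log^2(1/\varepsilon)$, and $\varepsilon^2\ell\Lambda$ is of order $\log^2(1/\varepsilon)$. The letters $a,b,c$ always denote the three directions in some order.

### 4.1. Good cubes

A *strip* is a box $B$ with side $\Lambda$ in a direction $b$, side $\ell$ in a direction $a$, and side 1 in direction $c$. It is *bad* if at least one of the following holds:

**(B1)** $B$ contains more than $C_1\varepsilon^2|B|=\theta\ell$ nodes;

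**(B2)** $\sum_Bn_a\le\varepsilon|B|/(100M)$, and in addition either $\delta\le11\varepsilon^2$ or $\sum_Bn\le\frac45|B|$.

For $u\in\mathbb Z^3$, let $Q_u=(\Lambda/2)u+\{0,\dots,\Lambda-1\}^3$. Neighbouring cubes overlap by one half. The cube $Q_u$, and also the site $u$, is *bad* if $Q_u$ contains a bad strip, and *good* otherwise.

**Lemma 6**

*There is $q=q(\varepsilon)$, tending to zero faster than any power of $\varepsilon$, such that $\nu(\text{all sites of }S\text{ are bad})\le q^{|S|}$ for every finite $S\subset\mathbb Z^3$.*

*Proof.* For (B1), use the tilt $g=\mathbf 1\{\text{node}\}$. By (9) at corner weight $e\varepsilon$ and lemma 2, $p[g]-p\le e^2C_0\varepsilon^2$. So (3) and Markov's inequality bound the probability of (B1) by $e^{-\varepsilon^2|B|}$.

For (B2), use

$$
g=-(\delta-9\varepsilon^2)\,n-(M\varepsilon+9\varepsilon^2)\,n_a .\tag{10}
$$

By (8), $p[g]\le9.52\varepsilon^2$. On (B2) we have $\sum_Bg\ge-[s(\delta-9\varepsilon^2)+0.02\varepsilon^2]|B|$, where $s=1$ if $\delta\le11\varepsilon^2$ and $s=4/5$ otherwise. The probability of (B2) is therefore at most

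$$
\exp\big(|B|\,[\,9.54\varepsilon^2+s(\delta-9\varepsilon^2)-p(\delta)\,]\big).
$$

If $\delta\le11\varepsilon^2$, lemma 2 shows that the bracket is at most $-0.41\varepsilon^2$. Otherwise lemma 2 gives $p(\delta)\ge\frac45\delta+2.39\varepsilon^2$, and the bracket is at most $-0.05\varepsilon^2$.

Since (3) allows different tilts at different vertices, these bounds multiply over disjoint strips. A cube contains at most $6\Lambda^3$ strips, and at least $|S|/8$ of the cubes indexed by $S$ are pairwise disjoint. A union bound proves the lemma with $q=(12\Lambda^3e^{-\varepsilon^2\ell\Lambda/20})^{1/8}$. ∎

For a good cube $Q$, let $D(Q)$ be the set of directions in which $Q$ has a full row. In space, dense families of disjoint lines can use all three directions at once. The next lemma shows, among other things, that this cannot happen in a good cube.

**Lemma 7**

*Let $Q$ be a good cube.*

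*(a) If $i\notin D(Q)$, then $\sum_Qn_i\le\theta\Lambda^3$. If $\delta\le11\varepsilon^2$, then $D(Q)=\emptyset$.*

*(b) $|D(Q)|\le2$.*

*(c) Let $c\notin D(Q)$, and let $\Pi$ be a lattice plane perpendicular to $c$ that contains a full $b$-row of $Q$. Then*

$$
\sum_{\Pi\cap Q}n_b\ge0.79\Lambda^2,\qquad\sum_{\Pi\cap Q}(n-n_b)\le2\theta\Lambda^2 .
$$

*Moreover, if $Q'$ is a good neighbour of $Q$ in a direction other than $c$, then $\Pi$ contains a full $b$-row of $Q'$.*

*Proof.* By (B1), a strip in $Q$ has at most $\theta\ell$ nodes. So a planar section of $Q$ has at most $\theta\Lambda$ nodes, a slab of thickness $\ell$ has at most $\theta\ell\Lambda$, and $Q$ has at most $\theta\Lambda^2$. We repeatedly use the following observation: an $i$-row on which $n_i$ does not vanish identically is either full or contains a node. This already gives the first claim of (a).

Let $B\subset Q$ be a strip, with directions as in its definition, that contains a full $b$-row. No $a$-row of $B$ is full, so

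$$
\sum_Bn_a\le\ell\,C_1\varepsilon^2|B|\le\varepsilon|B|/(100M).
$$

As (B2) fails, $\delta>11\varepsilon^2$, which completes (a). It also follows that more than $4/5$ of the vertices of $B$ are not vacant.

A non-vacant vertex that is not on a full row of $Q$ lies on a row of $Q$ containing a node. Such rows cover at most $\theta\ell\cdot\Lambda$ vertices of $B$ in direction $b$, at most $\theta\Lambda\cdot\ell$ in direction $a$, and at most $\theta\ell\Lambda$ in direction $c$. No full $a$-row of $Q$ meets $B$. Since $4/5-3\theta\ge0.79$, we conclude that

$$
\text{at least }0.79|B|\text{ vertices of }B\text{ lie on full }b\text{-rows or full }c\text{-rows of }Q.\tag{11}
$$

To prove (b), let $T_{ab}$ be the set of coordinates $x_a$ at which the section of $Q$ perpendicular to $a$ contains a full $b$-row. Put $t_{ab}=|T_{ab}|/\Lambda$. The sets $T_{ab}$ and $T_{ac}$ are disjoint, so $t_{ab}+t_{ac}\le1$. We claim that

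$$
0<t_{ab}\le\tfrac12\quad\Longrightarrow\quad t_{bc}>\tfrac12 .\tag{12}
$$

Call an interval of $\ell$ consecutive coordinates of $Q$ a *window*. If $t_{ab}\le1/2$, then $T_{ab}$ fills at most half of some window. If this window misses $T_{ab}$, slide it until it first meets $T_{ab}$. We obtain a window $I$ in which $T_{ab}$ occupies a fraction $z\in(0,1/2]$.

Take a strip that has $x_a$-range $I$ and contains a full $b$-row. Its full $b$-rows cover at most a fraction $z$ of it. A full $c$-row meets it at a vertex with $x_a\in T_{ac}\cap I$ and $x_b\in T_{bc}$, so these rows cover at most a fraction $(1-z)t_{bc}$. By (11),

$$
0.79\le z+(1-z)t_{bc}\le(1+t_{bc})/2,
$$

which proves (12).

Suppose now that $|D(Q)|=3$, so that all six numbers $t_{ab}$ are positive. Label the directions so that $t_{ab}\le1/2$. By (12), $t_{bc}>1/2$, and hence $t_{ba}<1/2$. One of $t_{ca}$ and $t_{cb}$ is at most $1/2$. By (12), the first possibility gives $t_{ab}>1/2$ and the second gives $t_{ba}>1/2$. Both are contradictions, and (b) follows.

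In (c) there are no full $c$-rows. By (11), any window in direction $a$ that contains a full $b$-row of $\Pi\cap Q$ contains at least $0.79\ell\ge2$ of them. Moving the window by one unit retains one of these rows. By induction, every window contains at least $0.79\ell$ full $b$-rows, which gives the first inequality.

For the second inequality, note that $n_a$ is supported in $\Pi\cap Q$ on at most $\theta\Lambda$ rows containing nodes. Likewise, $n_c$ is supported there on the intersections with at most $\theta\Lambda^2$ rows in direction $c$.

If $Q'$ is the neighbour in direction $a$, then $Q\cap Q'$ contains a whole window, and its full $b$-rows are rows of $Q'$. If $Q'$ is the neighbour in direction $b$, then at least $0.79\Lambda$ of the $b$-rows of $\Pi\cap Q'$ contain a $b$-straight vertex. At most $\theta\Lambda$ of them contain a node, and the others are full. ∎

### 4.2. Planes filled with parallel segments

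We now follow a plane of parallel segments out to infinity. Two sites of $\mathbb Z^3$ are *$*$-adjacent* if their sup-distance is 1. Connectivity without a star refers to nearest neighbours. A *coarse plane* is a set of sites of the form $\{u:u_c=\text{const}\}$.

Call $u$ *spoilt* if $\operatorname{dist}_\infty(u,A)<|A|$ for some finite $*$-connected set $A$ of bad sites. Bad sites are spoilt. Call $u$ *clear* if it is unspoilt and, in each of the three coarse planes through it, its connected component of unspoilt sites has asymptotic density at least $1-\sqrt q$ along centred squares.

**Lemma 8**

*(a) $\nu(0\text{ is not clear})=O(\sqrt q)$.*

*(b) Almost surely, at most one two-element set occurs among the sets $D(Q_u)$ with $u$ unspoilt.*

*Proof.* The number of $*$-connected sets of size $k$ containing a given site grows at most exponentially in $k$. By lemma 6, all $*$-components of bad sites are therefore almost surely finite. In the definition of a spoilt site we may take $A$ to be such a component.

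Suppose that a $*$-path of spoilt sites leads from $u$ to a site $v$ at sup-distance at least $s\ge0$. We can extract distinct bad components $A_1,\dots,A_j$ with

$$
\operatorname{dist}_\infty(u,A_1)<|A_1|,\qquad\operatorname{dist}_\infty(A_i,A_{i+1})<|A_i|+|A_{i+1}|,\qquad\operatorname{dist}_\infty(A_j,v)<|A_j| .
$$

Put $k=\sum_i|A_i|$. Joining these components by shortest paths gives a $*$-connected set of at most $3k$ sites that contains $u$, $v$ and $k$ bad sites. In particular $k\ge s/3$. There are at most $C_2^k$ choices for this set and its marked subset, where $C_2$ is an absolute constant. So the probability of such a path is at most

$$
\sum_{k\ge\max(1,s/3)}(C_2q)^k=O(q\,2^{-s}).\tag{13}
$$

In particular, all $*$-components of spoilt sites are almost surely finite.

We use two standard consequences of the $*$-connectedness of boundaries (Timár, 2013, lemma 2). Let $F\subset\mathbb Z^2$ have only finite $*$-components. First, $\mathbb Z^2\setminus F$ has at most one infinite component. Second, if $u$ lies in a finite component of $\mathbb Z^2\setminus F$, then some $*$-connected subset of $F$ meets both horizontal half-lines from $u$.

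Take $F$ to be the spoilt sites of a coarse plane through 0. By (13), the site 0 belongs to the unique infinite unspoilt component with probability $1-O(q)$. By the ergodic theorem, this component has an asymptotic density whose mean is $1-O(q)$. Markov's inequality gives (a).

Next take $F$ to be the bad sites of a coarse plane. A $*$-connected bad set meeting both half-lines from $u$ would make $u$ spoilt. Hence every unspoilt site of the plane lies in its unique infinite good component.

Suppose that $u$ and $v$ are unspoilt, with, say, $D(Q_u)=\{1,2\}$ and $D(Q_v)=\{1,3\}$. By lemma 7(b) and (c), $D=\{1,2\}$ on the whole infinite good component of the coarse plane through $u$ perpendicular to direction 3. Likewise $D=\{1,3\}$ on that of the coarse plane through $v$ perpendicular to direction 2. The two planes meet in a line. This line contains an unspoilt site, because spoilt $*$-components are finite. That site belongs to both components, which is impossible. This proves (b). ∎

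Put $\kappa=1/(200\theta)$ and

$$
\Phi(\lambda)=p(\delta+\lambda,\ \delta-\kappa\lambda,\ \delta-\kappa\lambda).
$$

The next result transfers the order found in a single plane to the pressure.

**Proposition 2**

*Either $\rho(\nu)\le4\theta$, or else $\delta>11\varepsilon^2$ and*

$$
\Phi(\lambda)-\Phi(0)\ge\tfrac34\lambda\qquad\text{for all }\lambda>0.\tag{14}
$$

*Proof.* Suppose that, almost surely, $D(Q_0)=\emptyset$ whenever 0 is clear. Averaging $n$ over $Q_0$ and using lemmas 7(a) and 8(a), we get $\rho(\nu)\le3\theta+O(\sqrt q)\le4\theta$.

Otherwise $\delta>11\varepsilon^2$, and with positive probability 0 is clear and $D(Q_0)$ contains a direction $b$. We work on this event. By lemma 8(b), we can choose $c\ne b$ such that no unspoilt site $u$ has $D(Q_u)=\{b,c\}$. By lemma 7(b), every unspoilt $u$ with $b\in D(Q_u)$ then has $c\notin D(Q_u)$.

Let $\Pi$ be the lattice plane perpendicular to $c$ through a full $b$-row of $Q_0$. Let $U$ be the unspoilt component of 0 in the coarse plane $\{u_c=0\}$. Applying lemma 7(c) along paths in $U$ shows that $\Pi$ contains a full $b$-row of $Q_u$ for every $u\in U$.

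Consider the tilt $\varphi_b=n_b-\kappa(n-n_b)$. Its average over $\Pi\cap Q_u$ is at least $0.79-2\theta\kappa=0.78$ for $u\in U$, and it is always at least $-\kappa$. Each vertex of $\Pi$ lies in exactly four cubes $Q_u$ with $u_c=0$. So, for centred squares $B\subset\Pi$ of growing size,

$$
\liminf\frac1{|B|}\sum_B\varphi_b\ge0.78(1-\sqrt q)-\kappa\sqrt q\ge0.77 .\tag{15}
$$

Suppose that (14) fails for some $\lambda>0$. By symmetry, $p[\lambda\varphi_b]=\Phi(\lambda)$ for every $b$. Hence (3) gives, for every finite set $B$,

$$
\nu\Big(\sum_B\varphi_b\ge0.76|B|\Big)\le e^{-\lambda|B|/100}.
$$

By the Borel–Cantelli lemma, (15) has probability zero for each of the countably many pairs $(\Pi,b)$. This is a contradiction. ∎

### 4.3. Proof of theorem 1

Define

$$
\delta_c=\sup\{\delta:\ p'_+(\delta)\le4\theta\}.
$$

At $\delta=11\varepsilon^2$, proposition 2 and lemma 1 give $p'_-(\delta)\le4\theta$. Hence $\delta_c\ge11\varepsilon^2$. For $0\le\delta<\delta_c$, lemma 2 and (9) give $\delta\le p(\delta)\le C_0\varepsilon^2+4\theta\delta$. Hence $\delta_c\le2C_0\varepsilon^2$. By convexity, $p'_-(\delta_c)\le4\theta$.

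*The isotropic phase.* For $\delta<\delta_c$, every torus limit $\nu$ is invariant under all lattice symmetries and has $\rho(\nu)\le p'_+(\delta)\le4\theta$. If also $\delta\ge9\varepsilon^2$, apply (4) to the tilt (10). With (8) and lemma 2, this gives

$$
(M\varepsilon+9\varepsilon^2)\rho_a(\nu)\ge11.95\varepsilon^2-9.52\varepsilon^2-8C_0\theta\varepsilon^2\ge2\varepsilon^2 ,
$$

so $\rho_a(\nu)\ge\varepsilon/M$ for every direction $a$. A subsequential limit as $\delta\uparrow\delta_c$ completes the proof of (ii).

*The nematic phases.* Let $\delta>\delta_c$. Every torus limit has $\rho\ge p'_-(\delta)>4\theta$, so (14) holds. By monotonicity $p(\delta+\lambda)\ge\Phi(\lambda)$, and therefore $p'_+(\delta)\ge3/4$. The right derivative of a convex function is right-continuous, so $p'_+(\delta_c)\ge3/4$. This completes the proof of (i).

For $\lambda>0$, let $\nu_\lambda$ be a torus limit with parameters $(\delta+\lambda,\delta-\kappa\lambda,\delta-\kappa\lambda)$. Applying (4) to $g=-\lambda\varphi_1$ and using (14), we get

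$$
\rho_1(\nu_\lambda)-\kappa\big(\rho_2(\nu_\lambda)+\rho_3(\nu_\lambda)\big)\ge\frac{\Phi(\lambda)-\Phi(0)}\lambda\ge\frac34 .
$$

A subsequential limit as $\lambda\downarrow0$ is a translation invariant Gibbs measure of the isotropic model that satisfies the same inequality. It has $\rho_1\ge3/4$ and $\rho_2+\rho_3\le1/(4\kappa)=50\theta$. A further limit as $\delta\downarrow\delta_c$ gives such a measure at $\delta_c$, and permuting the axes gives the other two.

Since $\theta=O(\varepsilon\log^2(1/\varepsilon))$, this proves (iii) and the theorem. ∎

## 5. Conclusion

On the cubic lattice, a hard core gas of sufficiently stiff polygons orders by a first-order transition just after the length penalty has turned into a reward. The transition comes from a bounded loss of entropy, of order $\varepsilon^2$ per vertex, that occurs as soon as one direction is obstructed.

The result also sets a limit for perfect simulation. For $\delta\ge\delta_c$, no coupling can make the configuration in every fixed window agree for all distant boundary conditions with probability tending to one, since this would make the Gibbs measure unique. Samplers that rely on forgetting the boundary condition cannot be carried beyond this point.

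Several questions remain open. We have not classified the Gibbs measures. In particular, we have not excluded additional dense states made of layers with two different directions. Rings carry weight 1 in (1), which is what makes the weights local and reflection positive, so Flory's original model without rings is not covered. Finally, the method says nothing about the order of the transition in the plane. There the analogue of lemma 2 gives only about $4\varepsilon^2$, which is below the bound $19\varepsilon^2/4$ supplied by lemma 3.
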